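# Terminal arcs of variational problems with extended-valued convex integrands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski showed that approximate solutions of an autonomous variational problem with a coercive strictly convex integrand, an interior turnpike and a free right end point leave the turnpike along an arc which depends only on the integrand. We ask which curves occur as these terminal arcs. In every dimension, and up to a change of time, the nonconstant ones are exactly the curves which are $C^1$ away from the turnpike and satisfy a cone condition. No change of time is needed if the velocity is continuous, tends to zero and is locally in the Zygmund class. No concave modulus of continuity weaker than the Lipschitz one can replace this class. In dimension one, for finite integrands, we characterize the parametrized arcs by a linear inequality for the error of the trapezoidal rule. In this case, on compact time intervals before the turnpike is reached, the sum of $N$ successive absolute increments of the velocity is $O(\log N)$, and this order is attained.

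**Mathematics Subject Classification.** 49N45, 49N60, 49J99.

**Keywords and phrases.** Convex integrand, inverse problem, terminal arc, turnpike property, Zygmund class.

## 1. Introduction

We consider the variational problem

$$\int_0^T f(v(t),v'(t))\,dt\to\min,\qquad v(0)=x, \tag{P}$$

over absolutely continuous (a.c.) functions $v:[0,T]\to R^n$. The integrand $f:R^n\times R^n\to R^1\cup\{\infty\}$ is lower semicontinuous, coercive and strictly convex. Its infinite values express constraints on the state and the velocity.

For large $T$, approximate solutions of (P) spend most of their time near the turnpike, which is the minimizer of $f(\cdot,0)$. Zaslavski [12] proved, under the assumptions recalled in Section 2, that they also have a common ending: for bounded $t$, the point $v(T-t)$ is close to $\Lambda_f(t)$, where the curve $\Lambda_f$ depends on neither $x$ nor $T$. We call $\Lambda_f$ the *terminal arc* of $f$. As is pointed out in [12], its description there is implicit. This leads to our question: *which curves are terminal arcs?*

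Questions of this type go back to the inverse optimal problem of Kurz [6]. The closest results known to us concern discounted problems. Boldrin and Montrucchio [2] showed that smooth maps are optimal policies of concave discrete-time models if the discounting is strong enough. Sorger [11] treated smooth feedback laws in continuous time. Mitra and Sorger [8] realized all Lipschitz maps in discrete time and gave necessary and sufficient conditions for a pair consisting of a policy and a value function. In (P) there is no discount rate to adjust, and we seek conditions on the curve alone. The direct problem of computing the terminal arc of a given smooth scalar integrand is treated in [1].

Our answer separates the shape of the curve from its timing. Theorem 3.1 determines the possible shapes in every dimension, for the whole class of integrands of [12]. In particular, terminal arcs have no corners even when they meet a constraint, and constraints produce no new shapes. The cone condition in this theorem is related to properties of steepest descent curves and their generalizations [4,7], but it allows infinite length. Prescribing geometric data and then interpolating a convex function is also the method of [3].

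The timing is subject to a regularity restriction, although $f$ is neither smooth nor strongly convex. Theorem 3.2 locates the threshold in every dimension. For an admissible curve, as defined in Section 3, a velocity in the Zygmund class is always possible. A velocity which is Hölder continuous with every exponent below one may be impossible.

For $n=1$ and finite integrands, Theorem 3.3 gives an exact criterion and Theorem 3.4 gives the sharp bound on the variation of the velocity. The criterion resembles the bounded Zygmund variation used by Hu and Sullivan [5] for circle maps, but it is not invariant under time reversal. For $n\ge2$ we do not obtain an exact description of all possible parametrizations.

## 2. Preliminaries

We denote by $|\cdot|$ and $\langle\cdot,\cdot\rangle$ the Euclidean norm and inner product. Scalar measures are nonnegative Borel measures, and $\|\mu\|$ is the total mass of $\mu$. The letter $C$ denotes constants which may change from line to line.

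Let $\mathcal F$ be the class of integrands of [12], with the turnpike moved to the origin. Thus $f\in\mathcal F$ if $f$ is convex and lower semicontinuous, $\operatorname{dom}(f)$ is closed, $f$ is strictly convex on $\operatorname{dom}(f)$,

$$f(x,y)\ge\max\{\psi(|x|),\psi(|y|)|y|\}-a_0 \tag{2.1}$$

for a constant $a_0$ and an increasing function $\psi\ge0$ tending to infinity, and the following assumptions hold.

**(A1)** $(0,0)$ is an interior point of $\operatorname{dom}(f)$, and $f(0,0)\le f(x,0)$ for all $x$.

**(A2)** For all $M,\epsilon>0$, the quantity $f(z_1)+f(z_2)-2f((z_1+z_2)/2)$ has a positive lower bound over the points $z_i=(x_i,y_i)\in\operatorname{dom}(f)$ with $|z_i|\le M$ and $|x_1-x_2|\ge\epsilon$.

Let $\mathcal F_0$ be the set of finite-valued members of $\mathcal F$. For finite strictly convex functions (A2) holds by compactness.

Given $f\in\mathcal F$, let $X$ be the projection of $\operatorname{dom}(f)$ on the first factor. Choose $l\in R^n$ such that $f(x,y)\ge f(0,0)+\langle l,y\rangle$ for all $x,y$, and set

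$$L(x,y)=f(x,-y)-f(0,0)+\langle l,y\rangle .$$

This is the function $\bar L$ of [12]. It vanishes at the origin, is positive elsewhere, is continuous near the origin, and is superlinear in $y$ uniformly in $x$.

**Proposition 2.1** ([12], (3.9)–(3.13), Props. 6.1 and 6.2, Thm. 3.3). *The functional*

$$J(v)=\langle l,v(0)\rangle+\int_0^\infty L(v,v')\,dt$$

*has a unique minimizer $\Lambda_f$ among locally a.c. functions, and $\Lambda_f(t)\to0$ as $t\to\infty$.*

*Let $x$ be the initial point of a function with finite $J$-type cost for the original direction of time, that is, with $\int_0^\infty L(v,-v')\,dt<\infty$. Then for all $\epsilon,T_0>0$ there are $\delta,T_1>0$ such that every $\delta$-optimal solution $v$ of (P) with $T\ge T_1$ satisfies $|v(T-t)-\Lambda_f(t)|\le\epsilon$ on $[0,T_0]$.*

We also use the value function

$$W(x)=\inf\Big\{\int_0^\infty L(v,v')\,dt:\ v(0)=x\Big\}.$$

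It is convex and nonnegative, and $W(0)=0$. By (A1) it is finite, and hence Lipschitz, near $0$. For $\gamma=\Lambda_f$, minimality gives

$$W(\gamma(t))=\int_t^\infty L(\gamma,\gamma')\,dr. \tag{2.2}$$

In particular, $\Lambda_f$ stays at $0$ once it reaches $0$.

## 3. Main results

By a *curve* we mean a continuous function $\gamma:[0,\infty)\to R^n$ with $\gamma(0)\neq0$ which tends to $0$ and stays at $0$ once it reaches it. Let $\tau\in(0,\infty]$ be its arrival time at $0$, and put $\gamma(\infty)=0$. Two curves *have the same path* if, before their arrival times, they differ by an increasing homeomorphic change of time. We introduce the following cone condition.

**(C)** The curve $\gamma$ is $C^1$ on $[0,\tau)$, and for each $s\in[0,\tau)$ there is $\xi\in R^n$ such that

$$\langle\xi,\gamma'(s)\rangle>0,\qquad \langle\xi,\gamma(t)-\gamma(s)\rangle>0\quad\text{for all }t\in(s,\tau]. \tag{3.1}$$

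A curve is *admissible* if it satisfies (C), is $C^1$ on $[0,\infty)$, and $\gamma'(t)\to0$ as $t\to\infty$.

**Theorem 3.1.**

1. *For every $f\in\mathcal F$, the terminal arc $\Lambda_f$ is either identically zero or admissible.*
2. *Every curve satisfying* (C) *has the same path as $\Lambda_f$ for some $f\in\mathcal F_0$.*

A continuous function $u$ on $[0,\tau)$ is *locally Zygmund* if for each $b<\tau$ there is $C$ such that

$$|u(t+h)+u(t-h)-2u(t)|\le Ch\quad\text{whenever }0\le t-h\le t+h\le b.$$

On $[0,b]$ such a function is Hölder continuous with exponent $1/2$, and it differs from its chord over an interval of length $h$ by $O(h)$. It may be nowhere differentiable (see [13]).

**Theorem 3.2.** *Let $n\ge1$.*

1. *Every admissible curve whose velocity is locally Zygmund on $[0,\tau)$ equals $\Lambda_f$ for some $f\in\mathcal F_0$.*
2. *Let $\omega$ be a concave nondecreasing modulus of continuity with $\omega(h)/h\to\infty$ as $h\to0$. There is an admissible curve with $|\gamma'(t)-\gamma'(s)|\le C\omega(|t-s|)$ which is not the terminal arc of any $f\in\mathcal F$.*

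For example, the spiral $(1+t)^{-1}(\cos t,\sin t)$ has infinite length and is a terminal arc. Here (3.1) holds with $\xi=-\gamma(s)$.

We turn to $n=1$. For $s,t$ in either order, let $I(s,t)$ be the open interval between them. For a function $u$ and a measure $\mu$ set

$$E_u(s,t)=(t-s)(u(s)+u(t))-2\int_s^tu\,dr,\qquad R_\mu(s,t)=\int_{I(s,t)}|t-r|\,d\mu(r).$$

By Fubini's theorem, $R_\mu(s,t)=\int_{I(s,t)}\mu(I(s,r))\,dr$.

**Theorem 3.3.** *Let $n=1$, let $\gamma$ be admissible and let $u=|\gamma'|$. The following are equivalent.*

1. *$\gamma=\Lambda_f$ for some $f\in\mathcal F_0$.*
2. *$\gamma=\Lambda_f$ for some $f\in\mathcal F$ with $\gamma(0)\in\operatorname{int}X$.*
3. *For each $b<\tau$ there is a finite measure $\mu$ on $[0,b]$ such that*

$$E_u(s,t)\le R_\mu(s,t)\quad\text{for all }s,t\in[0,b]. \tag{3.2}$$

**Remark 3.1.** Every continuous nonincreasing $u$ satisfies (3.2), with $\mu=-du$. A nondecreasing $u$ may fail to do so even if it is absolutely continuous. Indeed, let $u=1$ on $[0,1]$ and $u(1+r)=1+1/\log(1/r)$ for small $r>0$. With $s=1-h$ and $t=1+h^2$, (3.2) would give

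$$\frac{1-2h}{2\log(1/h)}\le h\|\mu\|+\frac1h\int_{(1-h,1)}(1-r)\,d\mu(r).$$

The right-hand side is integrable near $0$ with respect to $dh/h$, and the left-hand side is not.

Let $V_N(u;[a,b])$ be the supremum of $\sum_{i=1}^N|u(t_i)-u(t_{i-1})|$ over $a\le t_0\le\dots\le t_N\le b$.

**Theorem 3.4.** *Let $n=1$.*

1. *If $f\in\mathcal F$, $\Lambda_f\not\equiv0$ and $0<a<b<\tau$, then there is $C$ such that $V_N(\Lambda_f';[a,b])\le C\log N$ for all $N\ge2$. If $\Lambda_f(0)\in\operatorname{int}X$, one may take $a=0$.*
2. *There are $f\in\mathcal F_0$ with $\tau=\infty$ and $c>0$ such that $V_N(\Lambda_f';[0,1])\ge c\log N$ for all $N\ge2$.*

Thus locally bounded variation of the velocity is neither necessary nor sufficient for an admissible curve to be a terminal arc.

**Remark 3.2.** Assertion 1 has no analogue for $n\ge2$. By Lemma 5.3 below, with the constant field $(-1,0,\dots,0)$, the curve $(e^{-t},g(t))$ is a terminal arc for every $C^1$ function $g:[0,\infty)\to R^{n-1}$ with $g,g'\to0$.

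## 4. Auxiliary results for the necessary conditions

In this section $f\in\mathcal F$, $\gamma=\Lambda_f$, $u=\gamma'$ and $S>0$. Dual arcs of bounded variation for convex problems with state constraints are due to Rockafellar [9]. We prove the version we need.

**Proposition 4.1.** *There is a right-continuous function $p:[0,S]\to R^n$ of bounded variation, with $dp=-w\,dt-w_0\,d\lambda_0$ on $(0,S]$, where $\lambda_0$ is singular and $|w_0|=1$, such that:*

(a) *$-p(t)\in\partial W(\gamma(t))$ for all $t\in[0,S]$;*

(b) *for almost every $t$,*

$$L(x,y)\ge\langle p(t),y\rangle-\langle w(t),x-\gamma(t)\rangle\quad\text{for all }x,y,$$

*with equality exactly at $(x,y)=(\gamma(t),u(t))$;*

(c) *for $\lambda_0$-almost every $t$, $\langle w_0(t),x-\gamma(t)\rangle\ge0$ for all $x\in\overline X$.*

*Proof.* For $g\in C([0,S];R^n)$ put

$$\varphi(g)=\inf_v\Big\{\langle l,v(0)\rangle+\int_0^SL(v+g,v')\,dt+W(v(S))\Big\}.$$

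This function is convex and $\varphi(0)=J(\gamma)$. The choice $v=0$ shows that it is bounded above near $0$. Hence it has a subgradient at $0$, which is a vector measure $\zeta$. Put $p(t)=l+\zeta([0,t])$.

Write the subgradient inequality with $g=\alpha-v$, and integrate $\langle v,d\zeta\rangle$ by parts. With $\beta=v'$ and $c=v(S)$ we obtain

$$\int_0^S[L(\alpha,\beta)-\langle p,\beta\rangle]\,dt-\int\langle\alpha,d\zeta\rangle+W(c)+\langle p(S),c\rangle\ge\varphi(0).$$

This holds for all continuous $\alpha$, integrable $\beta$ and $c\in R^n$, with equality at $(\gamma,u,\gamma(S))$. Varying $c$ gives (a) for $t=S$.

Next take $(\alpha,\beta)=(1-\theta)(\gamma,u)+\theta(x,y)$, where $(x,y)\in\operatorname{dom}(L)$ and $\theta:[0,S]\to[0,1]$ is an arbitrary continuous function. Convexity yields the inequality of measures

$$\langle x-\gamma,d\zeta\rangle\le[L(x,y)-L(\gamma,u)-\langle p,y-u\rangle]\,dt .$$

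Separate the singular and absolutely continuous parts, and use a countable dense subset of the graph of $L$. This gives (c) and

$$(-w,p)\in\partial L(\gamma,u)\quad\text{almost everywhere}. \tag{4.1}$$

Let $v$ have finite cost on $[t,\infty)$. Its values lie in $\overline X$, so (4.1) and (c) imply

$$\int_t^S[L(v,v')-L(\gamma,u)]\,dr\ge\langle p,v-\gamma\rangle\Big|_t^S .$$

Together with (a) at $S$ and (2.2), this proves (a) at $t$.

By (a), the function $r\mapsto W(\gamma(r))+\langle p(t),\gamma(r)\rangle$ has a minimum at $r=t$. Differentiating and using (2.2), we get $L(\gamma,u)=\langle p,u\rangle$ almost everywhere. Now (b) follows from (4.1) and strict convexity. □

**Proposition 4.2.** *The function $\gamma$ is $C^1$, and for every $s\in[0,S)$,*

$$L(\gamma(s),y)\ge\langle p(s),y\rangle\quad\text{for all }y,\ \text{with equality at }y=u(s). \tag{4.2}$$

*Proof.* The equality in (b) and the superlinearity of $L$ show that $u$ is bounded on the set where (b) holds. So $\gamma$ is Lipschitz on $[0,S]$.

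Average (b), with $x=\gamma(s)$, over $t\in(s,s+h)$. The term containing $w$ is bounded in absolute value by $C\int_s^{s+h}|w|\,dt$, which tends to $0$. This proves the inequality in (4.2). For $s>0$, averaging over $(s-h,s)$ proves the same inequality with $p(s-)$.

Let $t_k\downarrow s$ through points where (b) holds, and suppose $u(t_k)\to y$. Lower semicontinuity gives $L(\gamma(s),y)\le\langle p(s),y\rangle$. Thus $y$ is the unique minimizer $u_+$ of $L(\gamma(s),\cdot)-\langle p(s),\cdot\rangle$, and the minimum is zero. Hence $u$ has the essential right limit $u_+$ at $s$. For $s>0$ it similarly has an essential left limit $u_-$, which is the unique zero of the nonnegative function $L(\gamma(s),\cdot)-\langle p(s-),\cdot\rangle$.

Since $W\circ\gamma$ is continuous, (a) also holds with $p(s-)$. Therefore

$$\langle p(s-),\gamma(s+h)-\gamma(s)\rangle\ge W(\gamma(s))-W(\gamma(s+h))=\int_s^{s+h}\langle p,u\rangle\,dt .$$

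Dividing by $h$ and letting $h\downarrow0$ gives $\langle p(s-),u_+\rangle\ge\langle p(s),u_+\rangle=L(\gamma(s),u_+)$. Thus $u_+=u_-$. So $u$ has an essential limit at every point and agrees almost everywhere with a continuous function. □

## 5. Auxiliary results for the construction of integrands

Let $\gamma$ be admissible. Put $u=\gamma'$ and $z=(\gamma,u)$ on $[0,\tau]$, with $z(\tau)=0$. By (C), $z$ is injective. For a function $w$ with values in $R^n$ define

$$B_w(s,t)=\langle w(s),\gamma(t)-\gamma(s)\rangle-\int_s^t\langle w(r),u(t)\rangle\,dr .$$

The first lemma builds an integrand as an envelope of supporting functions, a standard device in inverse optimization (compare [8]).

**Lemma 5.1.** *Let $w:[0,\tau]\to R^n$ be bounded and integrable, with $w(\tau)=0$. Assume that for each $\rho>0$,*

$$\epsilon(\rho):=\inf\{B_w(s,t):\ |z(s)-z(t)|\ge\rho\}>0 .$$

*Then $\gamma=\Lambda_f$ for some $f\in\mathcal F_0$.*

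*Proof.* Put $p(t)=\int_t^\tau w\,dr$ and $A_s(x,y)=\langle p(s),y\rangle-\langle w(s),x-\gamma(s)\rangle$. Then

$$A_t(z(t))-A_s(z(t))=B_w(s,t).$$

Let $d$ be the diameter of $z([0,\tau])$, and set

$$\kappa(r)=d^{-2}\int_0^r(r-\rho)\,\epsilon(\min\{\rho,d\})\,d\rho .$$

The function $\kappa$ is increasing and strictly convex, grows quadratically, and satisfies $\kappa(|z(s)-z(t)|)\le B_w(s,t)$. Define

$$L(x,y)=\sup_{s\in[0,\tau]}\big[A_s(x,y)+\kappa(|(x,y)-z(s)|)\big].$$

This is a maximum of strictly convex functions over the compact closure of the set of parameters $(p(s),w(s),z(s))$. Hence $L$ is finite and strictly convex. Moreover $L\ge A_t$, with equality at $z(t)$. Taking $s=\tau$ gives $L\ge\kappa(|\cdot|)$, and $L(0,0)=0$.

It follows that $f(x,y)=L(x,-y)+\langle p(0),y\rangle$ belongs to $\mathcal F_0$, and that $L$ is the function associated with $f$ and $l=p(0)$ in Section 2. If $\tau<\infty$, extend $p$ and $w$ by zero. For $v=\Lambda_f$ we have, almost everywhere,

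$$L(v,v')-L(\gamma,u)\ge A_t(v,v')-A_t(\gamma,u)=\frac d{dt}\langle p,v-\gamma\rangle .$$

Integration gives $J(\gamma)\le J(v)$. Hence $\gamma=\Lambda_f$. □

A *transversal field* for a curve is a continuous function $\nu:[0,\tau)\to R^n$ such that $\xi=\nu(s)$ satisfies (3.1) for every $s$.

Every curve satisfying (C) has a smooth transversal field. Indeed, a vector $\xi$ satisfying (3.1) at $s_0$ also satisfies it for all $s$ near $s_0$. For $t$ near $s_0$ this follows from $\langle\xi,\gamma'\rangle>0$, and for the remaining $t$ it follows by compactness. Since (3.1) is convex in $\xi$, a partition of unity gives the field.

**Lemma 5.2.** *Let $\nu$ be a transversal field with $\langle\nu,u\rangle\equiv1$. Assume that for each $b<\tau$ there are $\delta>0$ and a finite measure $\mu$ on $[0,b]$, whose atoms have mass at most $1/8$, such that*

$$B_\nu(s,t)\ge-R_\mu(s,t)\quad\text{for }s,t\in[0,b],\ |s-t|\le\delta .$$

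*Then $\gamma=\Lambda_f$ for some $f\in\mathcal F_0$.*

*Proof.* Fix $0<b<b'<\tau$, and take $\mu,\delta$ for the interval $[0,b']$. Put $M(t)=\mu([0,t])$ and $k(r,t)=\langle\nu(r),u(t)\rangle$. Decrease $\delta$ so that $\delta<b'-b$ and

$$|M(t)-M(r)|\le1/4,\qquad k(r,t)\ge1/2\qquad(r,t\in[0,b'],\ |r-t|\le\delta).$$

For a large integer $N$ let $g(r)=(\max\{b-r,0\})^N$ and $m=ge^{-4M}$. We regard $m$ and $m\nu$ as zero on $[b,\tau]$. The function $m$ is nonincreasing. Write $B=B_{m\nu}$. If $s,t\ge b$, then $B(s,t)=0$. For $\min\{s,t\}<b$ there are three cases.

*Case 1: $|s-t|\le\delta$.* We have

$$B_{m\nu}(s,t)=m(s)B_\nu(s,t)+\int_{I(s,t)}|m(s)-m(r)|\,k(r,t)\,dr. \tag{5.1}$$

In the identity

$$m(s)-m(r)=(g(s)-g(r))e^{-4M(r)}+m(s)\big(1-e^{-4(M(r)-M(s))}\big)$$

the two terms have the same sign. Also $|1-e^{-4x}|\ge2|x|$ for $x\le1/4$, and $\int_{I(s,t)}|M(r)-M(s)|\,dr\ge R_\mu(s,t)$. Consequently

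$$B(s,t)\ge\tfrac12e^{-4\|\mu\|}\int_{I(s,t)}|g(s)-g(r)|\,dr .$$

*Case 2: $t>s+\delta$.* By compactness, $\langle\nu(s),\gamma(t)-\gamma(s)\rangle\ge c_1>0$ for all these pairs. Since $\int_s^bm\,dr\le m(s)b/(N+1)$, for large $N$ we get $B(s,t)\ge c_1m(s)/2$.

*Case 3: $s>t+\delta$.* With $C$ independent of $N$,

$$B(s,t)\ge\tfrac12\int_t^{t+\delta}m\,dr-Cm(t+\delta).$$

The last term vanishes if $t+\delta\ge b$. Otherwise

$$m(t+\delta)\le\Big(1-\frac\delta{2b}\Big)^Nm(t+\delta/2)\le\Big(1-\frac\delta{2b}\Big)^N\frac2\delta\int_t^{t+\delta}m\,dr .$$

Thus $B(s,t)\ge\frac14\int_t^{t+\delta}m\,dr$ for large $N$.

We have shown that $B\ge0$ everywhere. Moreover, for each $\epsilon>0$ it has a positive lower bound on the set where $\min\{s,t\}\le b-\epsilon$ and $|s-t|\ge\epsilon$.

Carry out this construction for a sequence $b_j\uparrow\tau$, obtaining functions $m_j$. Put $w=\sum_jc_jm_j\nu$, with $c_j>0$ so small that the series converges uniformly and in $L^1$. The function $z$ is uniformly continuous and tends to $0$ at $\tau$. Hence the inequality $|z(s)-z(t)|\ge\rho$ keeps $|s-t|$ away from $0$ and keeps $\min\{s,t\}$ in a compact subset of $[0,\tau)$. Since $B_w$ is linear in $w$, Lemma 5.1 applies. □

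**Lemma 5.3.** *Assume that $\gamma$ has a $C^1$ transversal field $\nu_0$ such that $a=\langle\nu_0,u\rangle$ is locally Zygmund on $[0,\tau)$. Then $\gamma=\Lambda_f$ for some $f\in\mathcal F_0$.*

*Proof.* Put $\nu=\nu_0/a$. Let $s,t\in[0,b]$ with $b<\tau$, and let $h=|t-s|$. Since $\langle\nu(s),u(t)\rangle=a(t)/a(s)+O(h)$,

$$B_\nu(s,t)=\int_s^t\Big[\frac{a(r)}{a(s)}-\frac{a(t)}{a(r)}\Big]dr+O(h^2).$$

As $a$ is positive and Hölder continuous with exponent $1/2$, the integrand equals $(2a(r)-a(s)-a(t))/a(s)+O(h)$. As $a$ is within $O(h)$ of its chord, we obtain $B_\nu(s,t)=O(h^2)$. Now apply Lemma 5.2 with a multiple of Lebesgue measure. □

## 6. Proof of Theorem 3.1

Let $\gamma=\Lambda_f\not\equiv0$ and $u=\gamma'$. By Proposition 4.2, $\gamma$ is $C^1$. Given $s<\tau$, choose $S>s$. By (4.2), $\langle p(s),u(s)\rangle=L(\gamma(s),u(s))>0$. By Proposition 4.1(a) and (2.2),

$$\langle p(s),\gamma(t)-\gamma(s)\rangle\ge W(\gamma(s))-W(\gamma(t))>0\qquad(s<t\le\tau).$$

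This proves (C).

Let $t_k\to\infty$. Section 4 provides vectors $q_k\in-\partial W(\gamma(t_k))$ which satisfy (4.2) at $t_k$ in place of $p(t_k)$. They are bounded because $W$ is Lipschitz near $0$. The vectors $u(t_k)$ are then bounded by superlinearity.

Let $(q,y)$ be a limit point of $(q_k,u(t_k))$. Lower semicontinuity gives $L(0,y)\le\langle q,y\rangle$. Continuity of $L$ near the origin gives $L(0,\epsilon y)\ge\epsilon\langle q,y\rangle$ for small $\epsilon>0$. Thus $L(0,\epsilon y)\ge\epsilon L(0,y)$, and strict convexity forces $y=0$. Assertion 1 is proved.

Now let a curve $\Gamma$ with arrival time $\tau$ satisfy (C). Take a smooth transversal field $\nu_0$ and put $a=\langle\nu_0,\Gamma'\rangle$. Choose a smooth positive function $c$ on $[0,\tau)$ with

$$c(t)\le a(t)\min\{1,\ \tau-t,\ |\Gamma(t)|/|\Gamma'(t)|\}.$$

The map $t\mapsto\int_0^ta/c$ is a $C^1$ diffeomorphism of $[0,\tau)$ onto $[0,\infty)$. Let $\vartheta$ be its inverse and let $\gamma=\Gamma\circ\vartheta$. Then $|\gamma'|\le|\gamma|$, so $\gamma$ is admissible. The field $\nu_0\circ\vartheta$ is transversal and $C^1$, and $\langle\nu_0\circ\vartheta,\gamma'\rangle=c\circ\vartheta$ is $C^1$. Lemma 5.3 completes the proof. □

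## 7. Proof of Theorem 3.2

Assertion 1 follows from Lemma 5.3 with any smooth transversal field. We prove assertion 2 in three steps.

*Step 1. The curve.* Choose $h_k\downarrow0$ so rapidly that the numbers $a_k=k!\,h_k$ satisfy

$$a_1\le1/4,\qquad a_{k+1}\le a_k/(k+1),\qquad a_k\le2^{-k}\omega(h_k).$$

Let $\Phi(r)=(\cos2\pi r,\cos4\pi r,\dots,\cos2n\pi r)$ and $e_1=(1,0,\dots,0)$. Define

$$u(t)=-e_1+\sum_{k\ge1}a_k\Phi(t/h_k)\quad(0\le t\le1),\qquad u(t)=e^{1-t}u(1)\quad(t\ge1),$$

and $\gamma(t)=-\int_t^\infty u\,dr$. The first coordinate of $u$ is negative, so $\gamma$ is admissible with $\xi=-e_1$.

Concavity and monotonicity of $\omega$ give $a_k\min\{1,h/h_k\}\le2^{-k}\omega(h)$. Hence $u$ has modulus of continuity $C\omega$. Estimating separately the terms with indices below and above $k$, we get, for $t_0\le1/2$ and large $k$,

$$u(t_0+h_kr)=c_k+a_k\big[\Phi(t_0/h_k+r)+O(1/k)\big],\qquad0\le r\le1, \tag{7.1}$$

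where $c_k$ does not depend on $r$.

*Step 2. An integral estimate.* Suppose that $\gamma=\Lambda_f$ with $f\in\mathcal F$. Apply Proposition 4.1 with $S=2$. Let $\lambda=dt+\lambda_0$. On a Lebesgue null set carrying $\lambda_0$ redefine $w=w_0$, and let $\chi$ be the indicator of the complement of this set. Then $dp=-w\,d\lambda$ and $dt=\chi\,d\lambda$. By (b), (c) and (4.2),

$$B(s,t):=\langle w(s),\gamma(t)-\gamma(s)\rangle-\chi(s)\langle p(s)-p(t),u(t)\rangle\ge0$$

for $\lambda$-almost every $s$ and all $t<2$.

We apply Rockafellar's monotonicity argument for pairs of extremals [10] to $\gamma$ and its time shift. For small $h>0$ put

$$F_h(s)=\langle p(s)-p(s+h),\gamma(s+h)-\gamma(s)\rangle .$$

By (a), $F_h\ge0$. Fix a point $\alpha\in(0,1/4)$ at which $p$ is differentiable. The product rule gives

$$\int_{(\alpha,1]}B(s,s+h)\,d\lambda(s)+\int_{(\alpha+h,1+h]}B(s,s-h)\,d\lambda(s)=F_h(\alpha)-F_h(1)\le Ch^2 .$$

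For $I=[t_0,t_0+h_k]$ set

$$G_k(t_0)=h_k^{-4}\int_I\int_IB(s,t)\,dt\,d\lambda(s).$$

Fubini's theorem now yields $\int_{1/3}^{1/2}G_k\,dt_0\le C$ for large $k$. By Fatou's lemma, we can choose $t_0\in(1/3,1/2)$ and a subsequence along which $G_k(t_0)$ is bounded. We can also require that (b) holds at $t_0$ and that $p'(t_0)=-w(t_0)$. Taking $(x,y)=(0,0)$ in (b) gives $\langle w(t_0),\gamma(t_0)\rangle<0$. In particular $w(t_0)\ne0$.

*Step 3. Rescaling.* Fix $\theta\in C_c^\infty(0,1)$ with $\int\theta=1$, write $h=h_k$, and put

$$\xi_k=\frac1h\int_0^1\theta'(r)p(t_0+hr)\,dr,\qquad\eta_k=\frac1h\int_0^1\theta''(r)p(t_0+hr)\,dr .$$

Differentiability of $p$ at $t_0$ gives $\xi_k\to w(t_0)$ and $\eta_k\to0$. Integration by parts shows that

$$\frac1h\int_I\theta'\Big(\frac{s-t_0}h\Big)B(s,t)\,d\lambda(s)=\langle\eta_k,\gamma(t)\rangle-h\langle\xi_k,u(t)\rangle+d_k, \tag{7.2}$$

where $d_k$ does not depend on $t$.

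Put $t=t_0+hr$. Along our subsequence, the norm in $L^1((0,1),dr)$ of the left-hand side is at most $Ch^2G_k(t_0)=o(ha_k)$. By (7.1), $\gamma(t_0+hr)$ differs from an affine function of $r$ by $O(ha_k)$. Divide (7.2) by $ha_k$ and use (7.1) again. We find that the $L^1(0,1)$ distance from

$$r\mapsto\langle w(t_0),\Phi(t_0/h_k+r)\rangle$$

to the space of affine functions tends to zero.

Along a further subsequence $t_0/h_k$ converges modulo $1$. Hence a nonzero trigonometric polynomial of mean zero is affine on $(0,1)$. This contradiction proves the theorem. □

## 8. Proof of Theorem 3.3

In the next two lemmas $u$ is continuous and positive on $[0,b]$. A bar denotes the mean over $I(s,t)$. Define the symmetric functions

$$\Delta(s,t)=u(s)+u(t)-2\bar u,\qquad Q(s,t)=u(s)u(t)\,\overline{(1/u)}\,/\,\bar u .$$

Then $E_u=(t-s)\Delta$, and

$$B_{1/u}(s,t)=\int_s^t\Big[\frac{u(r)}{u(s)}-\frac{u(t)}{u(r)}\Big]dr=(t-s)\frac{\bar u}{u(s)}(1-Q).$$

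We compare (3.2) with the inequality

$$-B_{1/u}(s,t)\le R_\mu(s,t)\quad\text{for all }s,t\in[0,b]. \tag{8.1}$$

**Lemma 8.1.** *Assume that (3.2) or (8.1) holds with a finite measure $\mu$. Then $V_N(u;[0,b])\le C\log N$ for $N\ge2$. Moreover, there is a finite measure $\sigma$ such that*

$$\Big|B_{1/u}(s,t)+\overline{(1/u)}\,E_u(s,t)\Big|\le C\big(\operatorname{osc}_{I(s,t)}u\big)^{1/2}R_\sigma(s,t). \tag{8.2}$$

*Proof.* Use both orders of $s,t$. Then (3.2) gives $|\Delta(s,t)|\le\mu(I(s,t))$, and (8.1) gives $|\log Q(s,t)|\le C\mu(I(s,t))$. Put $\phi=u$ in the first case and $\phi=\log u$ in the second. We claim that for $s<r<t$,

$$|\phi(r)-\phi(s)|+|\phi(t)-\phi(r)|\le|\phi(t)-\phi(s)|+C\mu((s,t)). \tag{8.3}$$

Let $\epsilon$ bound $|\Delta|$, respectively $|\log Q|$, on all subintervals of $[s,t]$. Suppose that $\phi(r)>c:=\max\{\phi(s),\phi(t)\}$. Let $(s',t')$ be the component of $\{\phi>c\}\cap(s,t)$ containing $r$. Then $\phi(s')=\phi(t')=c$.

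In the first case the mean of $u$ on $(s',t')$ is at most $c+\epsilon/2$. The same holds on one of the intervals $(s',r)$ and $(r,t')$. On that interval the bound $\Delta\le\epsilon$ gives

$$u(r)\le c+2\epsilon. \tag{8.4}$$

In the second case the bound $Q(s',t')\ge e^{-\epsilon}$ shows that the mean of $u$ on $(s',t')$ is at most $e^{c+\epsilon}$. Again this holds on one of the two subintervals. There Jensen's inequality gives $e^\epsilon\ge Q\ge e^cu(r)/\bar u^2$, so $\phi(r)\le c+3\epsilon$.

Values of $\phi(r)$ below $\min\{\phi(s),\phi(t)\}$ are treated by replacing $u$ with $-u$, respectively $1/u$. This proves (8.3).

Start with the partition $P_0=\{0,b\}$. Obtain $P_{k+1}$ from $P_k$ by splitting each open gap into two open intervals, each with at most half of its $\mu$-mass. By (8.3), the sum of the absolute increments of $\phi$ over $P_k$ is at most $C(k+1)$. Inserting any further point increases the sum by at most $C2^{-k}$. Hence

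$$V_N(\phi;[0,b])\le C(k+1)+C(N+1)2^{-k}.$$

Taking $k=\lceil\log_2N\rceil$ proves the first assertion.

In any partition, the $j$th largest absolute increment of $u$ is therefore at most $Cj^{-1}\log(2j)$. So the sums of the increments raised to the power $3/2$ are bounded. Their supremum over the partitions of $[0,t]$ is a nondecreasing function of $t$; let $\sigma$ be its Stieltjes measure. By continuity, $|u(r)-u(s)|^{3/2}\le\sigma(I(s,r))$. Thus

$$\int_{I(s,t)}|u(r)-u(s)|^2\,dr\le\big(\operatorname{osc}_{I(s,t)}u\big)^{1/2}R_\sigma(s,t).$$

Finally,

$$\frac{B_{1/u}(s,t)}{t-s}+\overline{(1/u)}\,\Delta=\frac{(\bar u-u(s))^2}{u(s)\bar u}-(2\bar u-u(s))\Big(\overline{(1/u)}-\frac1{\bar u}\Big).$$

The last factor is the mean of $(u-\bar u)^2/(u\bar u^2)$. So both terms on the right are bounded by a constant times the mean of $|u-u(s)|^2$. This proves (8.2). □

The next lemma removes large atoms, which Lemma 5.2 does not allow.

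**Lemma 8.2.** *Assume (3.2) and let $\eta>0$. There are $\delta>0$ and a finite measure $\mu'$, whose atoms have mass at most $2\eta$, such that $E_u(s,t)\le R_{\mu'}(s,t)$ whenever $|s-t|\le\delta$.*

*Proof.* We do not use the positivity of $u$. Replacing $u(r)$ with $-u(b-r)$ and reflecting $\mu$ preserves (3.2) and exchanges the two orders of $s,t$. It is therefore enough to treat $s<t$ with atoms of mass at most $\eta$, and then to add the two resulting measures.

Discard any atoms at $0$ and $b$, and reduce to $\eta$ the mass of each of the finitely many heavier atoms. Only intervals containing a reduced atom need attention. For small $\delta$, each contains just one. Move this atom to the origin and write $(s,t)=(-h,d)$. Its contribution to $R_{\mu'}(s,t)/(t-s)$ is $\eta d/(h+d)$. If $d\ge h$, this exceeds $\Delta(-h,d)$ for small $\delta$, by continuity of $u$.

Let $d<h$. Put $g(h)=u(-h)-\frac2h\int_{-h}^0u\,dr$. Then

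$$|\Delta(-h,d)-u(d)-g(h)|\le\frac{2d}{h+d}\operatorname{osc}_{[-h,d]}u .$$

Fix a power of two $K\ge\max\{2,4\|\mu\|/\eta\}$. Use the last inequality for $h$ and for $Kh$, and use (3.2) on $(-Kh,d)$. If $\delta$ is so small that $4\operatorname{osc}_{[-Kh,d]}u\le\eta/2$, we obtain

$$\Delta(-h,d)\le\frac{\eta d}{h+d}+e(h),\qquad e(h)=|g(h)-g(Kh)|+\frac1{Kh}\int_{(-Kh,0)}|r|\,d\mu(r).$$

For large $j$ let $e_j$ be the supremum of $e$ on $[2^{-j},2^{1-j}]$. We show below that $\sum e_j<\infty$. Granting this, add to our measure the mass $4e_j$, spread uniformly over $(-2^{-j},-2^{-j-1})$, for each large $j$. If $h\in[2^{-j},2^{1-j}]$, the weight $(d-r)/(d+h)$ is at least $1/4$ on that interval. So the added mass contributes at least $e(h)$, as required.

The integral term of $e$ contributes at most $4\|\mu\|$ to $\sum e_j$. For the other term, let $I_j=[-2^{1-j},-2^{-j}]$ and $o_j=\operatorname{osc}_{I_j}u$. Condition (3.2) is unchanged when an affine function is added to $u$. Hence (8.4) and its counterpart for $-u$ show that on every interval $I$ the function $u$ is within $2\mu(I)$ of its chord. Taking $I=I_j\cup I_{j+1}$ gives

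$$o_{j+1}\le o_j/2+6\mu(I_j\cup I_{j+1}).$$

Thus $\sum o_j<\infty$. For $h\in[2^{-j},2^{1-j}]$ we have

$$|g(h)+u(-h)|\le4\sum_{i\ge j}2^{j-i}o_i,\qquad|u(-h)-u(-Kh)|\le\sum_{i=j-\log_2K}^{j}o_i .$$

Both bounds are summable in $j$. Applying the first one also to $Kh$, we conclude that $\sum e_j<\infty$. □

*Proof of Theorem 3.3.* By reflection we may assume $\gamma(0)<0$, so that $u=\gamma'>0$ on $[0,\tau)$. Clearly 1 implies 2.

Assume 2. Fix $b<S<\tau$ and apply Proposition 4.1. The curve lies in $\operatorname{int}X$, so (c) gives $\lambda_0=0$. Let $D\subset(0,S)$ be the set of full measure on which (b) holds. Taking $(x,y)=(0,0)$ in (b) shows that $w>0$ on $D$. Taking a point of $\operatorname{dom}(L)$ with $x<\gamma(0)$ shows that $w$ is bounded on $D$.

By (b) and (4.2), $B_w(s,t)\ge0$ for $s\in D$ and $t<S$. With $m=wu$ we have

$$u(s)B_w(s,t)+u(t)B_w(t,s)=(m(s)-m(t))(\gamma(t)-\gamma(s)).$$

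Hence $m$ is nonincreasing on $D$, and it is bounded away from zero on $D\cap[0,b]$. Extend it to a bounded monotone function. Identity (5.1), with $\nu=1/u$, now gives (8.1) with $\mu=-C\,dm$ whenever $s\in D$ is a point of continuity of $m$. Approximating any other $s$ from inside $I(s,t)$ gives (8.1) for all pairs. By (8.2), assertion 3 follows.

Assume 3. The field $\nu=1/u$ is transversal. By Lemmas 8.1 and 8.2, for $s,t\in[0,b]$ with $|s-t|\le\delta$,

$$-B_\nu(s,t)\le CR_{\mu'}(s,t)+C\big(\operatorname{osc}_{I(s,t)}u\big)^{1/2}R_\sigma(s,t),$$

where $C$ and $\sigma$ do not depend on $\eta$ or $\delta$. Choose first $\eta$ and then $\delta$ small. Then the hypothesis of Lemma 5.2 holds, and assertion 1 follows. □

## 9. Proof of Theorem 3.4

If $\Lambda_f(0)\in\operatorname{int}X$, assertion 1 follows from Theorem 3.3 and Lemma 8.1. In general $\gamma=\Lambda_f$ is strictly monotone on $[0,\tau)$ by Theorem 3.1, so $\gamma(a)\in\operatorname{int}X$. By Proposition 4.1(a) and (2.2), the shifted curve $\gamma(a+\cdot)$ is the terminal arc of the integrand $L(x,-y)+\langle p(a),y\rangle$, which belongs to $\mathcal F$. The previous case applies to it.

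We prove assertion 2 in three steps.

*Step 1. The construction.* Put $D=400$, and let $\mathcal D_j$ be the family of intervals $[iD^{-j},(i+1)D^{-j}]$ with integer $i$. Define a nonatomic measure $\mu$ on the line as follows. Each interval of $\mathcal D_0$ has mass $1$. Each interval of $\mathcal D_j$ passes the fraction $1/(100D)$ of its mass to each of its $D$ children except the second, which receives the rest.

First and last children receive equal fractions. Therefore the masses of adjacent intervals of $\mathcal D_j$ differ by a factor of at most $100D$.

For $t\in I\in\mathcal D_j$ with $I\subset[0,1]$, put

$$U_j(t)=\mu(I)\,\frac{1-\cos(2\pi D^jt)}{2\pi},$$

and put $U_j=0$ outside $[0,1]$. Each $U_j$ has a Lipschitz derivative. Let $S_k=\sum_{j<k}U_j$ and $U=\sum_{j\ge0}U_j$. Summing geometric series, we find that on each $I\in\mathcal D_k$,

$$|U-S_k|\le C\mu(I),\qquad|S_k''|\le2\pi\mu(I)\sum_{j<k}(100D)^{k-j}D^{2j}\le C\mu(I)D^{2k}. \tag{9.1}$$

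In particular, $U$ is continuous and nonnegative. Set $u=e^{-t}+U$ and $\gamma(t)=-\int_t^\infty u\,dr$. This curve is admissible, with $\tau=\infty$.

*Step 2. Verification of (3.2).* Let $h=|t-s|>0$, and let $k\ge0$ be the least integer with $D^{-k}\le h/6$. The middle third of $I(s,t)$ contains some $I_0\in\mathcal D_k$. Hence $R_\mu(s,t)\ge h\mu(I_0)/3$.

If $k\ge1$, then $I(s,t)$ meets at most $6D+2$ intervals of $\mathcal D_k$, each of mass at most $C\mu(I_0)$. Thus (9.1) gives $|E_U(s,t)|\le Ch\mu(I_0)$. For $k=0$ this estimate holds because $U$ is bounded.

So $U$ satisfies (3.2) with a multiple of $\mu$. The function $e^{-t}$ satisfies (3.2) by Remark 3.1, and the condition is additive. By Theorem 3.3, $\gamma=\Lambda_f$ for some $f\in\mathcal F_0$.

*Step 3. The lower bound.* All integrals in this step are over $[0,1]$. On $I\in\mathcal D_1$ with $I\subset[0,1]$ we have

$$S_{k+1}'(t)=\sin2\pi t+y_k(t),\qquad y_k(t)=D\mu(I)\,S_k'(Dt\bmod1).$$

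Here $\int|y_k|=\int|S_k'|$ and $\int|y_k|^{1/2}=q\int|S_k'|^{1/2}$, where

$$q=\sum_{I\in\mathcal D_1,\ I\subset[0,1]}D^{-1}(D\mu(I))^{1/2}\le\frac1{10}+\frac1{20}.$$

Since $S_0=0$ and $\int|S_{k+1}'|^{1/2}\le1+q\int|S_k'|^{1/2}$, we get $\int|y_k|^{1/2}\le q/(1-q)<0.18$.

For $|x|\le1$ and any $y$,

$$|x+y|-|y|\ge|x|-2\min\{|x|,|y|\}\ge|x|-2|y|^{1/2}.$$

Therefore $\int|S_{k+1}'|-\int|S_k'|\ge2/\pi-0.36>1/4$, and so $\int|S_k'|\ge k/4$.

By (9.1), the variation of $S_k$ on $I\in\mathcal D_k$ exceeds its absolute increment over $I$ by at most $C\mu(I)$. Moreover $U=S_k$ at the end points of these intervals. Consequently

$$V_{D^k}(u;[0,1])\ge k/4-C .$$

Since $V_N(u;[0,1])$ is positive and nondecreasing in $N$, assertion 2 follows. □
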